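\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\Sc}{\mathsf{Sc}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\clip}{\operatorname{clip}}

\title{Model-agnostic explainers fail pervasively,\\ and the Lipschitz constant says by how much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP scores can favor features that occur in no formal explanation of a prediction, and this happens even for Lipschitz-continuous models. Could a better model-agnostic explainer avoid the problem? This paper shows that none can, and determines the size of the unavoidable error up to a logarithmic factor. First, for every explainer that makes $Q$ queries to a model with $n$ features, there is an $L$-Lipschitz regression model on which the top $\Omega(\min\{L^2,\sqrt n\}/\log Q)$ features are all irrelevant, for $99\%$ of the samples. Second, pervasive failure is also unavoidable for boolean classifiers with polynomial-size circuits. Third, a polynomial-time explainer based on adversarial examples places a relevant feature among the top $O(\min\{L^2,\sqrt n\})$, for every model in which clearly different predictions are not rare. Thus a small Lipschitz constant permits a guarantee that is independent of the number of features. Exact SHAP scores do not provide such a guarantee.
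\end{abstract}

\section{Introduction}

Most practical uses of explainable AI (XAI) rely on model-agnostic tools, such as SHAP~\citep{shap} and LIME~\citep{lime}. These tools evaluate a model at chosen points and rank its features. A user then inspects the first few. Formal explainability offers a test for such a ranking. A feature is \emph{relevant} if it occurs in some minimal set of features that suffices for the prediction, and one would like at least one of the leading features to be relevant.

SHAP scores can fail this test. \citet{hms-a,hms-b} gave examples among classifiers, and \citet{lhms24} gave examples among regression models, including Lipschitz-continuous ones. These findings have motivated new scores, and model-agnostic tools that estimate them~\citep{rekindled,lhms26}. However, the examples concern one scoring rule and selected samples. They leave open whether some other model-agnostic explainer passes the test on most samples of every model. They also leave open whether Lipschitz continuity is of any help.

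This paper answers both questions. First, it proves that every model-agnostic explainer fails on nearly all samples of some Lipschitz model (Proposition~\ref{p:main}). The explainer may be randomized, adaptive and non-linear, and may use gradients and unlimited computation. Only the number of queries is bounded. Second, the paper proves corresponding results for classifiers (Propositions~\ref{p:class} and~\ref{p:bool}). Third, it gives an explainer whose guarantee nearly matches the first result (Proposition~\ref{p:upper}). For $L$-Lipschitz models with $n$ features, and polynomially many queries, the number of ranked features that a user must read before meeting a relevant one is therefore
\[
\min\{L^2,\sqrt n\},
\]
up to a factor $O(\log n)$. This is for the best explainer, the worst model and a typical sample. Finally, the paper observes that for exact SHAP scores this number is unbounded already when $L=2$ (Proposition~\ref{p:shap}). Proofs are given in the supplemental materials.

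\section{Preliminaries}

\paragraph{Classification \& regression problems.}
The features are $\fml F=\{1,\dots,n\}$ and feature space is $\F=\D^n$. The domain $\D$ is either real-valued, $\D=[-1,1]$, or boolean, $\D=\{-1,1\}$. A model is a measurable function $\tau:\F\to\mathbb R$. We write $\rho$ for a regression model, and $\kappa$ for a classifier with classes $\pm1$. The point $\bv\in\F$ whose prediction is to be explained is the \emph{sample}.

\paragraph{Lipschitz continuity.}
A model is $L$-Lipschitz if $|\tau(\bx)-\tau(\by)|\le L\|\bx-\by\|_2$ for all $\bx,\by\in\F$.

\paragraph{Additional notation.}
Let $\diff(\bx,\bv)=\{j:x_j\ne v_j\}$ and $\clip(u)=\max\{-1,\min\{1,u\}\}$. We write $\bx_{\fml S}=\bv_{\fml S}$ when the two points agree on $\fml S\subseteq\fml F$. As in \citet{lhms24}, random points of $\F$ are uniformly distributed.

\paragraph{SHAP scores.}
The SHAP score of feature $i$ is
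\[
\Sc(i)=\sum_{\fml S\subseteq\fml F\setminus\{i\}}\frac{|\fml S|!\,(n-|\fml S|-1)!}{n!}
\Bigl(\E[\tau(\bx)\mid \bx_{\fml S\cup\{i\}}=\bv_{\fml S\cup\{i\}}]-\E[\tau(\bx)\mid \bx_{\fml S}=\bv_{\fml S}]\Bigr).
\]

\paragraph{Running example.}
Let $\D=[-1,1]$, $n=r+N$ and $A\ge2$. With $s=N^{-1/2}\sum_{j>r}x_j$, define
\[
\rho_1(\bx)=\clip(s/A)+\max\{0,\clip(s-A)\}\cdot\frac{x_1+\dots+x_r}{r}.
\]
This model is $2$-Lipschitz. Its first $r$ features have an effect only when $s>A$.

\paragraph{Related work.}
Earlier impossibility results restrict the form of the scores. \citet{bilodeau} show that complete and linear attributions can be uninformative about the local behavior of a model. Closest to this paper, \citet{arenas} prove that no score linear in a boolean classifier vanishes exactly on the irrelevant features. Non-linear scores with this property exist~\citep{biradar,lhms26,arenas}. Our lower bounds apply to any attempt to estimate such scores from queries, and they exclude even finding one relevant feature.

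\citet{blanc} prove query lower bounds for finding a small sufficient set at a given input. \citet{slack} fool LIME and SHAP by recognizing queries that fall outside the data distribution. Here one model must work for nearly all inputs, and the explainer knows the distribution and can sample from it.

Several known ideas are used. Our regression model is related to the random DNFs of \citet{tal96}, which \citet{ow} used to approximate majority. Its exponential offsets follow the Poisson form of the Gumbel-max trick~\citep{maddison}. Our boolean model uses random majority formulas in the manner of \citet{valiant}. Our explainer relies on computational concentration of measure, due to \citet{emm} for Hamming distance and to \citet{bemn} for Euclidean distance. We include a proof of the version that we need.

\section{Formal Explainability \& Model-Agnostic Explainers}

\paragraph{Similarity.}
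Following \citet{lhms24}, fix a tolerance $\delta\ge0$, with $\delta=0$ for classifiers. A point $\bx$ is \emph{distinguishable} from the sample if $|\tau(\bx)-\tau(\bv)|>\delta$, and \emph{similar} otherwise. A distinguishable point close to $\bv$ is an adversarial example.

\paragraph{Abductive and contrastive explanations.}
An abductive explanation (AXp) is a subset-minimal $\fml X\subseteq\fml F$ such that every $\bx$ with $\bx_{\fml X}=\bv_{\fml X}$ is similar.\footnote{\citet{lhms24} require this for almost every such $\bx$. The two definitions agree on boolean domains and for continuous models.} A contrastive explanation (CXp) is a subset-minimal set of the form $\diff(\bx,\bv)$ with $\bx$ distinguishable. By definition, $\diff(\bx,\bv)$ meets every AXp whenever $\bx$ is distinguishable.

\paragraph{Feature (ir)relevancy.}
A feature is \emph{relevant} if it occurs in some AXp. This holds iff it occurs in some CXp, because AXps and CXps are each other's minimal hitting sets~\citep{duality}. Hence a set $\fml R$ contains all relevant features provided that
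\begin{equation}\label{e:test}
\begin{gathered}
\text{for each distinguishable $\bx$ there is a distinguishable $\bx'$}\\
\text{with }\diff(\bx',\bv)\subseteq\diff(\bx,\bv)\cap\fml R.
\end{gathered}
\end{equation}

\begin{example}[Irrelevant features of $\rho_1$]\label{ex:irr}
Let $\delta=1/4$ and $|s(\bv)|\le A/2$. Every point with $s=A$ is distinguishable. So a distinguishable point with $s>A$ can be moved along the segment towards $\bv$ until $s=A$. Once $s\le A$, resetting the first $r$ features to their values in $\bv$ leaves the output unchanged. By~\eqref{e:test}, these $r$ features are irrelevant.
\end{example}

\paragraph{Model-agnostic explainers.}
A \emph{$Q$-query explainer} is a randomized algorithm that receives $\bv$, evaluates the model at no more than $Q$ adaptively chosen points, and outputs an ordering of $\fml F$. It may know $L$ and $\delta$. KernelSHAP, LIME, Anchors and sample-based estimates of corrected SHAP scores all have this form, if features are sorted by score or selected features are listed first. We write $\rank$ for the position of the first relevant feature in the ordering. For SHAP scores sorted by absolute value, $\rank>1$ is issue I5 of \citet{lhms24}, up to ties. In the propositions, probabilities are over a random sample and the coins of the explainer.

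\paragraph{Contrastable samples.}
If distinguishable points are extremely rare, an explainer sees an essentially constant model, and its failure is unsurprising. To exclude this case, for $p,\gamma>0$ we call $\bv$ \emph{$(p,\gamma)$-contrastable} if
\[
\Pr\nolimits_{\bx}\bigl[\,|\tau(\bx)-\tau(\bv)|\ge\delta+\gamma\,\bigr]\ge p .
\]
For a classifier whose classes both have probability at least $p$, every sample is $(p,1)$-contrastable.

\section{Limitations of All Model-Agnostic Explainers}

\subsection{Regression -- Lipschitz Continuity}

The main result of the paper is the following.

\begin{proposition}\label{p:main}
There is an absolute constant $c>0$ with the following property. Let $\D$ be either domain, let $\delta=1$ and $0<\varepsilon\le1/2$, and let $L>0$ and the positive integers $n,Q,\ell$ satisfy
\begin{equation}\label{e:hyp}
\ell\,\ln(2Q/\varepsilon)\le c\,\varepsilon^6\min\{L^2,\sqrt n\}.
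\end{equation}
Then for every $Q$-query explainer there is an odd $L$-Lipschitz model $\rho:\F\to[-1,1]$ such that
\[
\Pr\bigl[\,|\rho(\bv)|=1\ \text{ and }\ \rank>\ell\,\bigr]\ge1-\varepsilon .
\]
For real-valued domains, this remains true if queries also return derivatives of $\rho$.
\end{proposition}

Since $\rho$ is odd, each of the outputs $\pm1$ has probability at least $(1-\varepsilon)/2$. The samples in the proposition are therefore $(1/4,1)$-contrastable. At these samples, a point is distinguishable exactly when its output has the opposite sign. Taking $\ell=1$ shows that $\exp(\Omega(\min\{L^2,\sqrt n\}))$ queries are needed to put a relevant feature first with any fixed positive probability.

For one known sample, an explainer is easy to mislead by altering the model at a few hidden points. Doing so for nearly all samples is a different matter. Points altered for one sample create new CXps for others. Moreover, the output must stay similar however the irrelevant features are changed. The model below has, at a typical sample, a small random set of features that suffices for the prediction and contains every CXp. Yet under queries it looks like a clipped linear function with equal weights.

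\begin{example}[The hard model]\label{ex:hard}
The parameters are $t\in(0,1]$ and integers $k\ge1$ and $16\le m\le n$. Only the first $m$ features are used. Put
\[
s(\bx)=\frac1{\sqrt m}\sum_{j\le m}x_j,\qquad z(\bx)=\frac{s(\bx)}t,\qquad
q=\frac2{\sqrt m},\qquad \varphi(u)=\ln\Bigl(1+\frac{e^{u/\sqrt m}-1}{q}\Bigr).
\]
Let $\nu$ be the law of a subset of $\{1,\dots,m\}$ that contains each element independently with probability $q$. Draw a Poisson process of \emph{units} $(b,\fml S)$, with $b\in\mathbb R$ and intensity $ke^{-b}\,db\,d\nu(\fml S)$. The value of a unit at $\bx$ is
\[
h(\bx)=b+\sum_{j\in\fml S}\varphi(x_j).
\]
Let $U(\bx)$ be the $k$-th largest value of a unit, and let $G(\bx)=\clip(U(\bx)/t-2)$. For $z(\bx)\ge0$ define
\begin{equation}\label{e:model}
\rho(\bx)=\min\Bigl\{\,z(\bx),\ \ \max\{5-z(\bx),\,G(\bx)\},\ \ \max\{0,\,-G(-\bx)\}\Bigr\}.
\end{equation}
For $z(\bx)<0$ define $\rho(\bx)=-\rho(-\bx)$.
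\end{example}

The function $\varphi$ is chosen so that the law of $U(\bx)-s(\bx)$ does not depend on $\bx$ and is concentrated near $0$. As a result, $\rho(\bx)=\clip(z(\bx))$ at any given point, except with probability exponentially small in $kt^2$. So queries reveal nothing about the units. On the other hand, at a typical positive sample only $O(k)$ units have value at least $2t$, and each of them reads $O(\sqrt m)$ features. We show that all other features are irrelevant. The Lipschitz constant is $O(m^{1/4}/t)$, which gives the term $L^2$ in~\eqref{e:hyp}.

\subsection{Classification \& Smaller Tolerances}

Thresholding the same model extends the bound to classifiers and to smaller tolerances, on about half of the samples.

\begin{proposition}\label{p:class}
Let $0<\varepsilon\le1/2$, assume~\eqref{e:hyp}, and fix a $Q$-query explainer and either domain.
\begin{enumerate}
\item There is a classifier, with both classes of probability at least $(1-\varepsilon)/2$, such that $\Pr[\rank>\ell]\ge1/2-\varepsilon$. Here one may take $L=n^{1/4}$ in~\eqref{e:hyp}.
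\item For each $\delta\in[0,1]$ there is an $L$-Lipschitz model such that, with probability at least $1/2-\varepsilon$, the sample is $(1/4,1)$-contrastable and $\rank>\ell$.
\end{enumerate}
\end{proposition}

\subsection{Classification -- Small Boolean Circuits}

Two objections remain. The classifier above misleads in only one class, and Example~\ref{ex:hard} uses exponentially many units. A different construction removes both objections, with a smaller exponent that we have not optimized.

\begin{proposition}\label{p:bool}
Let $\D=\{-1,1\}$ and $Q\le\exp(n^{1/500})$. For all large $n$ and every $Q$-query explainer there is a classifier, computed by a circuit of size $n^{O(1)}$, such that each class has probability $1/2\pm o(1)$ and
\[
\Pr\bigl[\rank>n^{1/500}\bigr]=1-o(1).
\]
The size bound and the $o(1)$ terms depend only on $n$.
\end{proposition}

\section{What Lipschitz Continuity Can Guarantee}

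\subsection{A Matching Explainer}

Let $\tau$ be $L$-Lipschitz, and suppose that a point $\by$ with $|\tau(\by)-\tau(\bv)|\ge\delta+\gamma$ is known. Define the scores
\[
\pi_j=\frac{(v_j-y_j)^2}{\|\bv-\by\|_2^2}.
\]
Take any AXp $\fml X$. The point that agrees with $\bv$ on $\fml X$ and with $\by$ elsewhere is similar, so its output differs from $\tau(\by)$ by at least $\gamma$. Its distance from $\by$ is thus at least $\gamma/L$, that is,
\begin{equation}\label{e:share}
\sum_{j\in\fml X}\pi_j\ \ge\ \frac{\gamma^2}{L^2\,\|\bv-\by\|_2^2}.
\end{equation}
For most contrastable samples, one can efficiently find such a point $\by$ at a distance that does not grow with $n$. One can also find one that changes only $O(\sqrt n)$ features.

\begin{proposition}\label{p:upper}
Let $p,\varepsilon\in(0,1/2]$ and $\Lambda=\ln(2/(p\varepsilon))$. There is an explainer, with running time and number of queries polynomial in $n$, $1/p$ and $1/\varepsilon$, that has the following guarantee for an absolute constant $C$. For every model $\tau$ and all $\delta\ge0$ and $\gamma>0$, the probability that $\bv$ is $(p,\gamma)$-contrastable and one of the statements below fails is at most $\varepsilon$.
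\begin{enumerate}
\item $\rank\le C\sqrt{n\Lambda}$.
\item If $\D=[-1,1]$ and $\tau$ is $L$-Lipschitz, then $\rank\le C\Lambda^2L^2/\gamma^2$. In this case the explainer also returns non-negative scores, summing to $1$, under which every AXp has total score at least $\gamma^2/(C\Lambda L^2)$.
\end{enumerate}
\end{proposition}

For real-valued domains, $p=1/4$, $\gamma=1$ and fixed $\varepsilon$, this gives $\rank=O(\min\{L^2,\sqrt n\})$. By Proposition~\ref{p:main}, no explainer with polynomially many queries improves on it by more than a factor $O(\log n)$. By Proposition~\ref{p:class}, the bound $O(\sqrt n)$ for classifiers is optimal in the same sense, for any fixed success probability above $1/2$.

\subsection{Exact SHAP Scores}

The running example shows that SHAP scores have no comparable guarantee.

\begin{proposition}\label{p:shap}
Let $\delta=1/4$, and sort the features by the absolute values of their exact SHAP scores. For every $\varepsilon>0$ there are $A$ and $p>0$ such that the following holds for $\rho_1$, for every $r$ and all large enough $N$. With probability at least $1-\varepsilon$, the sample is $(p,1/4)$-contrastable and $\rank>r$.
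\end{proposition}

On the same models, the bound of Proposition~\ref{p:upper} depends on neither $r$ nor $N$.

\section{Conclusions}

Ranking irrelevant features first has been regarded as a defect of SHAP scores. This paper shows that every explainer limited to querying the model shares the defect, on nearly all samples of some model. A general guarantee of relevancy therefore needs either access to the model's structure, as in formal explainability, or an assumption about the model. A small Lipschitz constant is one such assumption, and the paper determines what it provides up to a logarithmic factor.

The hard models are constructed, and the results do not say how often trained models behave like them. Two quantitative questions remain open. One is the exact dependence on $Q$. The other is whether the exponent in Proposition~\ref{p:bool} can be raised towards $1/2$.

\appendix
\section{Supplemental Materials}

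\subsection{Proofs for Regression -- Lipschitz Continuity}

We use the notation of Example~\ref{ex:hard}. The model is defined on $[-1,1]^n$, and for the boolean domain we take its restriction. Since $m\ge16$, for $u\in[-1,1]$ both $e^{u/\sqrt m}$ and $e^{\varphi(u)}$ lie in $[1/2,2]$. Hence
\begin{equation}\label{e:phi}
\varphi'(u)=\tfrac12e^{u/\sqrt m-\varphi(u)}\in[\tfrac18,2],\qquad \varphi(1)-\varphi(-1)\le\ln4<2 .
\end{equation}
By the choice of $\varphi$,
\[
\E_{\fml S\sim\nu}\exp\Bigl(\sum_{j\in\fml S}\varphi(x_j)\Bigr)=\prod_{j\le m}\bigl(1-q+qe^{\varphi(x_j)}\bigr)=e^{s(\bx)} .
\]
So for each fixed $\bx$, the values of the units form a Poisson process on $\mathbb R$ with intensity
\begin{equation}\label{e:int}
k\,e^{s(\bx)-h}\,dh .
\end{equation}
Each unit is largest at $\mathbf 1=(1,\dots,1)$. Almost surely there are infinitely many units, and only finitely many exceed any given level at $\mathbf 1$. Thus $U$ is finite and continuous.

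\begin{lemma}\label{l:lip}
The model $\rho$ is odd and takes values in $[-1,1]$. Except with probability $ke^{-2\sqrt m}$, it is $(7m^{1/4}/t)$-Lipschitz.
\end{lemma}

\begin{proof}
All three entries in~\eqref{e:model} are at least $-1$, and the third is at most $1$. The minimum is $0$ when $z=0$, so $\rho$ is odd and continuous.

The expected number of units with $h(\mathbf 1)\ge0$ and $|\fml S|>12\sqrt m$ is
\[
k\,\E\bigl[e^{\varphi(1)|\fml S|};\,|\fml S|>12\sqrt m\bigr]\le k\,2^{-12\sqrt m}\,\E\,4^{|\fml S|}=k\,2^{-12\sqrt m}(1+3q)^m\le ke^{-2\sqrt m}.
\]
Suppose that there is no such unit. By~\eqref{e:phi}, each function $\max\{h,0\}$ is then Lipschitz with constant $2(12\sqrt m)^{1/2}\le7m^{1/4}$. The same holds for the $k$-th largest of these functions, which is $\max\{U,0\}$. Since $G=\clip(\max\{U,0\}/t-2)$ and $z$ is $(1/t)$-Lipschitz, the bound holds on each of the convex sets $\{z\ge0\}$ and $\{z\le0\}$. Splitting a segment where $z=0$ gives it on the whole cube.
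\end{proof}

Call $\bx$ \emph{quiet} if $|U(\bx)-s(\bx)|<t$ and $|U(-\bx)-s(-\bx)|<t$. Let $\rho_0=\clip(z)$.

\begin{lemma}\label{l:quiet}
Each fixed point is quiet except with probability $4e^{-kt^2/3}$. In a neighborhood of a quiet point, $\rho=\rho_0$.
\end{lemma}

\begin{proof}
By~\eqref{e:int} and the Chernoff bounds for Poisson variables,
\begin{align*}
\Pr[U\ge s+t]&=\Pr[\mathrm{Poi}(ke^{-t})\ge k]\le e^{-k(t-1+e^{-t})},\\
\Pr[U\le s-t]&=\Pr[\mathrm{Poi}(ke^{t})<k]\le e^{-k(e^t-1-t)}.
\end{align*}
Both bounds are at most $e^{-kt^2/3}$ for $t\le1$. Apply them at $\bx$ and at $-\bx$.

Quiet points form an open set that is closed under negation. So it suffices to show that $\rho(\bx)=\rho_0(\bx)$ for quiet $\bx$ with $z(\bx)\ge0$. Here $U(-\bx)<t$, so $G(-\bx)=-1$ and the third entry of~\eqref{e:model} equals $1$. If $z(\bx)\le4$ then $5-z(\bx)\ge1$. If $z(\bx)>4$ then $U(\bx)>3t$ and $G(\bx)=1$. In both cases the second entry is at least $1$, and $\rho(\bx)=\min\{z(\bx),1\}$.
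\end{proof}

Call a unit \emph{active} at $\bx$ if $h(\bx)\ge2t$. Let $\fml R(\bv)$ be the union of the sets $\fml S$ of the units active at $\bv$, and let
\[
T(\bv)=\sum_{\text{units active at }\bv}\bigl(h(\bv)-2t+2\bigr).
\]

\begin{lemma}\label{l:rel}
Let $\delta=1$. If $\bv$ is quiet, $z(\bv)\ge6$ and $T(\bv)<t\sqrt m/8$, then $\rho(\bv)=1$ and every relevant feature belongs to $\fml R(\bv)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:quiet}, $\rho(\bv)=1$. So $\bx$ is distinguishable iff $\rho(\bx)<0$. Also, $G(\bx)<0$ iff fewer than $k$ units are active at $\bx$. The following implications hold at every point, quiet or not:
\begin{equation}\label{e:imp}
\rho(\bx)<0\ \Rightarrow\ G(\bx)<0,\qquad\qquad G(\bx)<0\ \text{and}\ z(\bx)>5\ \Rightarrow\ \rho(\bx)<0 .
\end{equation}
The second is immediate from~\eqref{e:model}. For the first, if $z(\bx)\ge0$ then only the second entry of~\eqref{e:model} can be negative. If $z(\bx)<0$ then $\rho(-\bx)>0$, so the third entry at $-\bx$, which is $\max\{0,-G(\bx)\}$, is positive.

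We verify~\eqref{e:test}. Let $\bx$ be distinguishable, so that fewer than $k$ units are active at $\bx$. Consider a unit $(b,\fml S)$ that is active at $\bv$ but not at $\bx$. Starting from $\bv$, replace $v_j$ by $x_j$ for the features $j\in\fml S$ with $x_j<v_j$, one at a time, and stop as soon as the unit is inactive. This must happen, since after all the replacements its value is at most $h(\bx)$. By~\eqref{e:phi}, the value has dropped by at most $h(\bv)-2t+2$. Again by~\eqref{e:phi}, the sum of $v_j-x_j$ over the replaced features is at most $8(h(\bv)-2t+2)$.

Select replacements in this way for each such unit separately, and let $\bx'\in\F$ be obtained from $\bv$ by making all of them. Then $\diff(\bx',\bv)\subseteq\diff(\bx,\bv)\cap\fml R(\bv)$, and
\[
s(\bx')\ge s(\bv)-8T(\bv)/\sqrt m>5t .
\]
Units are non-decreasing in every feature, and each replacement lowers a feature. Hence a unit active at $\bx'$ is active at $\bv$. It is also active at $\bx$, since otherwise its own replacements would have made it inactive. So fewer than $k$ units are active at $\bx'$. By~\eqref{e:imp}, $\bx'$ is distinguishable.
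\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let $c_1\le1$ be a small absolute constant, and put
\[
t=c_1\varepsilon,\qquad k=\bigl\lceil3t^{-2}\ln(40(Q+1)/\varepsilon)\bigr\rceil,\qquad m=\min\bigl\{n,\lfloor(Lt/7)^4\rfloor\bigr\}.
\]
Once $c_1$ is fixed and $c$ is small, \eqref{e:hyp} gives $m\ge16$ and
\begin{equation}\label{e:par}
k\le C_1\varepsilon^{-2}\ln(2Q/\varepsilon),\qquad \sqrt m\ge\frac{\ell\ln(2Q/\varepsilon)}{C_1\,c\,\varepsilon^4},
\end{equation}
where $C_1$ depends only on $c_1$.

Draw $\bv$ and the coins of the explainer, and run the explainer on the fixed $L$-Lipschitz model $\rho_0$. This determines at most $Q$ query points and the set $\fml L$ of the first $\ell$ features. Now draw the units, independently. We bound the probabilities of five events.
\begin{enumerate}
\item[(a)] $\rho$ is not $L$-Lipschitz. By Lemma~\ref{l:lip}, the probability is at most $ke^{-2\sqrt m}$.
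\item[(b)] The sample or some query point is not quiet. By Lemma~\ref{l:quiet}, the probability is at most $4(Q+1)e^{-kt^2/3}\le\varepsilon/10$.
\item[(c)] $|s(\bv)|<6t$. By the Berry--Esseen theorem, the probability is $O(t+m^{-1/2})$.
\item[(d)] $T(\bv)$ or $T(-\bv)$ is at least $t\sqrt m/8$. By~\eqref{e:int}, $\E[T(\bv)\mid\bv]=3ke^{s(\bv)-2t}$. For both domains, $\E\,e^{s(\bv)}\le e^{1/2}<2$. By Markov's inequality, the probability is at most $96k/(t\sqrt m)$.
\item[(e)] $\fml L$ meets $\fml R(\bv)\cup\fml R(-\bv)$. Given $\bv$ and $j\le m$, the expected number of units active at $\bv$ with $j\in\fml S$ is
\[
ke^{s(\bv)-2t}\,q\,e^{\varphi(v_j)-v_j/\sqrt m}\le8ke^{s(\bv)}/\sqrt m .
\]
Features $j>m$ belong to no unit. Since $(\bv,\fml L)$ is independent of the units, the probability is at most $32k\ell/\sqrt m$.
\end{enumerate}
Choose first $c_1$ and then $c$ small enough. By~\eqref{e:par}, the five bounds sum to at most $\varepsilon$.

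Suppose that none of the events occurs. By Lemma~\ref{l:quiet} and induction on the queries, the explainer receives the same answers from $\rho$ as from $\rho_0$, including any derivatives. So its first $\ell$ features on $\rho$ are $\fml L$. Since $\rho$ is odd, $\bv$ and $-\bv$ have the same relevant features, and Lemma~\ref{l:rel} applies to one of them. Hence $|\rho(\bv)|=1$ and $\fml L$ contains no relevant feature.

By averaging, there is a fixed realization of the units for which all five events are avoided with probability at least $1-\varepsilon$ over the sample and the coins. This realization avoids (a), so it is $L$-Lipschitz.
\end{proof}

\subsection{Proofs for Classification}

\begin{proof}[Proof of Proposition~\ref{p:class}]
For the first part let $g(u)=1$ if $u\ge0$ and $g(u)=-1$ otherwise. For the second let $g(u)=\min\{u,\delta\}$. Running the given explainer on $g\circ\rho$ defines a $Q$-query explainer for $\rho$. Let $\rho$ be the model that Proposition~\ref{p:main} provides for it.

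At a sample with $\rho(\bv)=1$, the points distinguishable for $g\circ\rho$ are those with $\rho<0$. These are also the points distinguishable for $\rho$ with tolerance $1$, so the relevant features coincide. Since $\rho$ is odd, $\Pr[\rho=1]=\Pr[\rho=-1]\in[(1-\varepsilon)/2,\,1/2]$. Hence $\rho(\bv)=1$ and $\rank>\ell$ with probability at least $1/2-\varepsilon$. The claims on class probabilities and contrastability follow from the same bounds. In the second part, $g\circ\rho$ is $L$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bool}]
Let $m$ be the largest odd integer with $m^4\le n$. Use $m$ disjoint blocks of $B=m^3$ features, and ignore the other features. Put $k=\lceil m^{0.009}\rceil$ and $t=1/\ln m$, and let $d$ be the largest integer with $(15/8)^d\le\sqrt m$. Throughout, $n$ is large. In particular, $n^{1/500}\le2m^{0.008}$.

\smallskip\noindent\emph{Trees.}
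Take $k$ complete $5$-ary trees of depth $d$, with majority gates. Label all leaves independently and uniformly by elements of $\{1,\dots,m\}$. On input $\by\in\{-1,1\}^m$, a leaf labeled $i$ has value $y_i$. Let $V(\by)$ be the average output of the trees.

Fix $\by$, and let $\beta_0$ be the mean of its coordinates. A node of height $i$ has expected value $\beta_i$, where $\beta_{i+1}=H(\beta_i)$ and $H(\beta)=(15\beta-10\beta^3+3\beta^5)/8$. The function $H$ is odd and increasing, and $\frac{15}8\beta(1-\beta^2)\le H(\beta)\le\frac{15}8\beta$ on $[0,1]$. If $\beta_0=t/\sqrt m$, then $\sum_{i<d}\beta_i^2\le t^2$, and so $\beta_d\ge\frac8{15}t(1-t^2)\ge t/2$. Hoeffding's inequality gives
\begin{equation}\label{e:vote}
\begin{aligned}
\Pr[V(\by)\ge t/4]&\le e^{-kt^2/32}&&\text{if }\beta_0\le0,\\
\Pr[V(\by)<t/4]&\le e^{-kt^2/32}&&\text{if }\beta_0\ge t/\sqrt m,
\end{aligned}
\end{equation}
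and the same bounds hold with all signs reversed.

Call a leaf \emph{supporting} at $\by$ if every node on its path to the root, itself included, has value $1$. Suppose that a tree outputs $1$ at $\by$. Then it outputs $1$ on every input that gives the value $1$ to these supporting leaves, because each gate of value $1$ has at least three children of value $1$. Let $\fml R(\by)$ be the set of labels of the supporting leaves of all trees.

Let $\beta_0\ge0$. A child of height $i$ and value $1$ has a parent of value $1$ with probability
\[
\Pr\bigl[\mathrm{Bin}(4,\tfrac{1+\beta_i}2)\ge2\bigr]\le\tfrac{11}{16}+\tfrac34\beta_i .
\]
Here we used that $\Pr[\mathrm{Bin}(4,u)\ge2]$ has derivative $12u(1-u)^2\le3/2$ for $u\ge1/2$. Also, $\sum_{i<d}\beta_i\le\frac87\beta_0\sqrt m$. So the expected number of supporting leaves of one tree is at most
\[
(55/16)^d\,e^{2\beta_0\sqrt m}\le m^{0.9825}\,e^{2\beta_0\sqrt m},
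\]
since $\ln(55/16)/(2\ln(15/8))<0.9825$. Only indices with $y_i=1$ can lie in $\fml R(\by)$. There are at least $m/2$ of them, and they are symmetric. Therefore, for every $i$,
\begin{equation}\label{e:supp}
\Pr[i\in\fml R(\by)]\le2k\,m^{-0.0175}\,e^{2\beta_0\sqrt m}.
\end{equation}

\smallskip\noindent\emph{Marks.}
Identify $\{-1,1\}^B$ with the field of size $2^B$, and draw a uniformly random polynomial of degree less than $4B$. A string is \emph{marked} if the first $k$ bits of its image equal $1$. Marks are $4B$-wise independent, and each has probability $2^{-k}$.

We use the following bound of \citet{br}. If $r\ge4$ is even and $X$ is a sum of $r$-wise independent indicators with mean $\mu$, then $\Pr[|X-\mu|\ge a]\le8((r\mu+r^2)/a^2)^{r/2}$. Take $r=4B$ and $a=\mu=2^k$. A given subcube of dimension $2k$ then has no marked string with probability at most $8(8B2^{-k})^{2B}$. There are at most $3^B$ subcubes. So with probability $1-o(1)$, every subcube of dimension $2k$ contains a marked string.

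\smallskip\noindent\emph{The classifier.}
Let $y_i(\bx)$ be the majority of block $i$ of $\bx$ if that block is unmarked, and the opposite value if it is marked. Define $\kappa(\bx)$ by the first rule that applies.
\begin{enumerate}
\item If $|V(\by(\bx))|\ge t/4$, output the sign of $V(\by(\bx))$.
\item If some block is marked, output $y_i(\bx)$ for the first marked block $i$.
\item Output the majority of $\by(\bx)$.
\end{enumerate}
This classifier has a circuit of polynomial size. Let $\kappa_0$ be the majority of the block majorities. By~\eqref{e:vote}, for each fixed $\bx$,
\[
\Pr[\kappa(\bx)\ne\kappa_0(\bx)]\le m2^{-k}+e^{-kt^2/32}=o\bigl(\exp(-n^{1/500})\bigr).
\]
As $\kappa_0$ is odd, Markov's inequality shows that, with probability $1-o(1)$, each class of $\kappa$ has probability $1/2\pm o(1)$.

\smallskip\noindent\emph{Relevant features.}
With probability $1-o(1)$, the sample $\bv$ has the following properties:
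\begin{itemize}
\item no block is marked;
\item every block sum exceeds $4k$ in absolute value (this fails with probability $O(mk/\sqrt B)$);
\item the mean $\beta_0$ of the block majorities satisfies $t\le|\beta_0|\sqrt m\le\sqrt{\ln m}$;
\item $V(\by(\bv))$ has the sign of $\beta_0$ and absolute value at least $t/4$, by~\eqref{e:vote}.
\end{itemize}
Suppose that $\beta_0>0$. The other case is the same with signs reversed. We show by~\eqref{e:test} that all relevant features lie in the blocks indexed by $\fml R=\fml R(\by(\bv))$.

Let $\kappa(\bx)=-1$, so that $V(\by(\bx))<t/4$. Let $\fml J=\{i\in\fml R:y_i(\bx)=-1\}$. For each $i\in\fml J$ there is a marked string with majority $1$ that differs from block $i$ of $\bv$ only where $\bx$ does. Indeed, if block $i$ of $\bx$ has majority $1$, then it is itself marked. Otherwise it differs from block $i$ of $\bv$ in more than $2k$ positions. Freeing $2k$ of these positions in $\bv$ gives a subcube whose strings all have majority $1$, and one of them is marked.

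Let $\bx'$ be obtained from $\bv$ by substituting these strings. Then $\by(\bx')$ is $\by(\bv)$ with the coordinates in $\fml J$ lowered to $-1$. A leaf supporting at $\by(\bx')$ is therefore supporting at $\by(\bv)$, and its label lies in $\fml R\setminus\fml J$. So it has value $1$ at $\by(\bx)$. It follows that every tree with output $1$ at $\by(\bx')$ has output $1$ at $\by(\bx)$. Hence
\[
V(\by(\bx'))\le V(\by(\bx))<t/4 .
\]
In particular, $\fml J\ne\emptyset$. So $\bx'$ has a marked block, and all its marked blocks have $y_i=-1$. By rule 1 or rule 2, $\kappa(\bx')=-1$. This verifies~\eqref{e:test}.

\smallskip\noindent\emph{The explainer.}
Run the explainer on $\kappa_0$, and then draw the trees and marks independently. With probability $1-o(1)$, $\kappa$ agrees with $\kappa_0$ on all the queries, so the run on $\kappa$ is identical. The first $n^{1/500}$ features lie in at most $2m^{0.008}$ blocks. Apply~\eqref{e:supp} to the vector of block majorities of $\bv$. The probability that one of these blocks lies in $\fml R$ is
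\[
O\bigl(m^{0.008+0.009-0.0175}\,e^{2\sqrt{\ln m}}\bigr)+o(1)=o(1).
\]
Averaging gives a fixed choice of trees and marks with the required properties.
\end{proof}

\subsection{Proofs for the Matching Explainer}

The next lemma is a version of the results of \citet{emm} and \citet{bemn}. The proof turns the inductive arguments of \citet{maurey} and \citet{tal95} into an algorithm.

\begin{lemma}\label{l:conc}
Let $p,\varepsilon\in(0,1/2]$ and $\lambda=\ln(45/(p\varepsilon))$. Suppose that membership can be tested in a set $\fml B\subseteq\F$ of probability at least $p$. Given a random $\bv$, one can find in time $\mathrm{poly}(n,1/p,1/\varepsilon)$, with probability at least $1-\varepsilon$, a point $\by\in\fml B$ with $|\diff(\by,\bv)|\le\sqrt{n\lambda}$. For $\D=[-1,1]$, the same holds with the requirement $\|\bv-\by\|_2^2\le8\lambda$ instead.
\end{lemma}

\begin{proof}
\emph{A finite grid.}
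For the boolean domain let $K=2$ and $\Gamma_j=\D$. Otherwise let $K=\lceil12n/(\varepsilon p^2)\rceil$, and split $[-1,1]$ into $K$ equal cells. Let $\Gamma_j$ consist of $v_j$ and one independent uniform point from each other cell. Put $\Gamma=\prod_j\Gamma_j$. The $nK$ chosen numbers are independent and uniform in their cells, and given $\Gamma$, the sample is uniform on $\Gamma$.

Let $\mu$ be the fraction of $\Gamma$ that lies in $\fml B$. Its mean is $\Pr[\fml B]$. In the real-valued case its variance is at most $n/K$, since two grid points that share no cell in any coordinate are independent. By Chebyshev's inequality, $\mu\ge p/2$ except with probability $\varepsilon/3$. In the boolean case $\mu\ge p$. Fix a grid with $\mu\ge p/2$.

\smallskip\noindent\emph{One coordinate.}
For the first claim, let the cost $w(u,u')$ be $\theta=2\sqrt{\lambda/n}$ if $u\ne u'$, and $0$ otherwise. For the second, let $w(u,u')=(u-u')^2/4$. We claim that for $u$ uniform on $\Gamma_j$ and every positive function $a$,
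\begin{equation}\label{e:tau}
\E_u\min_{u'\in\Gamma_j}\frac{e^{w(u,u')}}{a(u')}\ \le\ \frac{e^{\lambda/n}}{\E_u\,a(u)} .
\end{equation}
For the first cost, scale $a$ so that its maximum is $1$, and let $\bar a=\max\{a,e^{-\theta}\}$. The minimum is at most $1/\bar a(u)$. Since $\bar a$ takes values in $[e^{-\theta},1]$, the Kantorovich inequality gives
\[
\E[\bar a]\,\E[1/\bar a]\le\cosh^2(\theta/2)\le e^{\theta^2/4}=e^{\lambda/n}.
\]
For the second cost we use the inequality of \citet{maurey}: for a standard Gaussian $X$ and a bounded measurable $g$,
\[
\E\exp\Bigl(\inf_{x'}\bigl\{g(x')+(X-x')^2/4\bigr\}\Bigr)\cdot\E\,e^{-g(X)}\le1 .
\]
The uniform law on $[-1,1]$ is the image of the Gaussian law under the $1$-Lipschitz map $2\Phi-1$, where $\Phi$ is the Gaussian distribution function. So it satisfies the same inequality. Apply it to $g=-\ln a$, extended to be constant on cells. Moving both arguments to the grid points of their cells changes the cost by at most $4/K\le\lambda/n$. This proves~\eqref{e:tau}.

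\smallskip\noindent\emph{The algorithm.}
Let $W=1$ on $\fml B$ and $W=e^{-2\lambda}$ elsewhere. Let $a_j(y_1,\dots,y_j)$ be the mean of $W$ over the points of $\Gamma$ with this prefix. At step $j$, estimate $a_j(y_1,\dots,y_{j-1},u')$ for every $u'\in\Gamma_j$ by sampling, and call the estimate $\hat a(u')$. Then choose $y_j=u'$ to minimize $e^{w(v_j,u')}/\hat a(u')$. By Hoeffding's inequality, $O(n^2e^{4\lambda}\ln(nK/\varepsilon))$ draws per estimate make all estimates accurate to within a factor $e^{1/n}$, except with probability $\varepsilon/3$.

Let $Z_j=\exp\bigl(\sum_{i\le j}w(v_i,y_i)\bigr)/a_j(y_1,\dots,y_j)$ if the estimates of the first $j$ steps are accurate, and $Z_j=0$ otherwise. Given the grid, the earlier steps and the estimates of step $j$, the value $v_j$ is uniform on $\Gamma_j$. So~\eqref{e:tau} gives $\E Z_j\le e^{(2+\lambda)/n}\,\E Z_{j-1}$. Since $Z_0\le1/\mu$, we get $\E Z_n\le2e^{2+\lambda}/p$. By Markov's inequality,
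\[
\Pr[Z_n\ge e^{2\lambda}]\le2e^2\varepsilon/45\le\varepsilon/3 .
\]
Outside the three exceptional events, $\exp\bigl(\sum_iw(v_i,y_i)\bigr)<e^{2\lambda}W(\by)$. This forces $\by\in\fml B$ and total cost less than $2\lambda$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $\eta=\varepsilon/8$. Evaluate $\tau$ at $M=\lceil\ln(1/\eta)/p\rceil$ random points, and let $\alpha_-$ and $\alpha_+$ be the smallest and largest outputs. Put $\fml B_-=\{\tau\le\alpha_-\}$ and $\fml B_+=\{\tau\ge\alpha_+\}$. These sets do not depend on $\bv$. For a random $\bx$, the set $\{\tau\le\tau(\bx)\}$ has probability less than $\eta/M$ with probability at most $\eta/M$, and likewise for $\{\tau\ge\tau(\bx)\}$. So, except with probability $2\eta$, both $\fml B_-$ and $\fml B_+$ have probability at least $\eta/M$.

Apply Lemma~\ref{l:conc} to both sets, with parameters $\eta/M$ and $\eta$. For real-valued domains, apply both versions. Then $\lambda=O(\Lambda)$, and all runs succeed except with probability $4\eta$. Keep the outputs for $\fml B_-$ if $\tau(\bv)-\alpha_-\ge\alpha_+-\tau(\bv)$, and those for $\fml B_+$ otherwise. If $\bv$ is $(p,\gamma)$-contrastable, then the larger of the two differences is at least $\delta+\gamma$, except with probability $(1-p)^M\le\eta$.

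We thus obtain a distinguishable point $\by^0$ with $|\diff(\by^0,\bv)|\le\sqrt{n\lambda}$. The set $\diff(\by^0,\bv)$ meets every AXp, and it forms our first list of features.

For real-valued domains we also obtain $\by$ with $|\tau(\by)-\tau(\bv)|\ge\delta+\gamma$ and $\|\bv-\by\|_2^2\le8\lambda$. Return the scores $\pi$ defined from $\by$. If $\tau$ is $L$-Lipschitz, then by~\eqref{e:share} every AXp has total score at least $\gamma^2/(8\lambda L^2)$. Form a second list by sampling features without replacement, with weights $\pi$. This list has the law of the order of first appearances in independent draws from $\pi$. So its first $\lceil8\lambda L^2\gamma^{-2}\ln(1/\eta)\rceil$ entries meet a given AXp, except with probability $\eta$. The rounding costs only a constant factor, since $8\lambda L^2\gamma^{-2}\ge1$ by~\eqref{e:share}.

The explainer alternates between the two lists, skips repetitions, and appends the remaining features. This at most doubles each position. The total probability of failure is at most $8\eta=\varepsilon$.
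\end{proof}

\subsection{Proof for Exact SHAP Scores}

\begin{proof}[Proof of Proposition~\ref{p:shap}]
The variable $s$ of the running example has variance $1/3$. Choose $A\ge2$ so that $|s(\bv)|\le A/2$ with probability at least $1-\varepsilon/2$, and consider such a sample. The first $r$ features are irrelevant by Example~\ref{ex:irr}. Points with $s\le-A$ have output $-1$. So, by the central limit theorem, the sample is $(p,1/4)$-contrastable for some $p=p(A)>0$ and all large $N$.

Changing a feature $j>r$ changes $\rho_1$ by at most $2/\sqrt N$. Hence $|\Sc(j)|\le2/\sqrt N$. For $i\le r$, independence of the features gives $\Sc(i)=\omega v_i/r$. Here $\omega$ is the mean of $\max\{0,\clip(s-A)\}$ when the features of a random set $\fml S$ are fixed as in $\bv$ and the others are redrawn. The Shapley weights correspond to drawing $\theta$ uniformly from $[0,1]$ and putting each feature in $\fml S$ with probability $\theta$.

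Let $\theta\le1/2$. The contribution of the fixed features to $s$ has mean at least $-A/4$ and variance at most $1/4$. So it is at least $-A$ with probability at least $8/9$. With probability $1-o(1)$, at least $N/3$ of the last $N$ features are redrawn. By the central limit theorem, these then contribute at least $2A+1$ with a probability bounded below in terms of $A$. Thus $\omega\ge\omega_0(A)>0$ for large $N$.

Consequently, the first $r$ features outrank all the others unless $|v_i|\le2r/(\omega_0\sqrt N)$ for some $i\le r$. For large $N$, this has probability at most $\varepsilon/2$.
\end{proof}

\end{document}
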